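# Lognormal Rounding Method and the Optimal Certified Accuracy for Quadratic Programming with Simplex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of an indefinite quadratic function over a product of $n$ simplices with $k$ vertices each. The case $k=2$ is the box constrained problem. A randomized polynomial time algorithm is given that finds an $\epsilon$-minimum solution with $1-\epsilon=\Omega(\sqrt{\log k}/k)$, independently of $n$, together with a lower bound that certifies this accuracy. For certified solutions the order $\sqrt{\log k}/k$ is optimal: improving it by more than a constant factor is NP-hard. Without a certificate, a gap of order $\sqrt{\log k}$ remains. The analysis rests on a Grothendieck inequality whose best constant is shown to be $\Theta(k/\sqrt{\log k})$. As a consequence, the largest quantum violation of a bipartite Bell inequality with $k$ outcomes, over any number of inputs and any dimension, is $\Theta(k/\sqrt{\log k})$.

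*Key words:* Quadratic programming problem, Product of simplices, Semidefinite relaxation, Grothendieck inequality, Complexity analysis, Bell inequality.

## 1. Introduction

This paper concerns the quadratic programming problem with simplex constraints

$$QPS:\qquad \min\ q(x)=\tfrac12x^THx+c^Tx\quad\text{s.t. } x\in\Omega,$$

$$\Omega=\Big\{x=(x_{ia})\in R^{nk}:\ x\ge0,\ \ \sum_{a=1}^k x_{ia}=1,\ i=1,\dots,n\Big\}.$$

Here $k\ge2$, the data are rational, and $H$ is an arbitrary symmetric matrix. The variables with a common index $i$ form a *block*. For $k=2$ the constraints read $x+s=e$, $x,s\ge0$, which is the box constrained problem of Wei [20]. A product of polytopes with at most $k$ listed vertices each reduces to QPS by taking convex combinations. If $q$ has no quadratic terms inside a block, QPS is the binary constraint satisfaction problem (2-CSP) over $k$ labels, with weights of either sign.

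Let $l$ and $u$ be the minimum and maximum of $q$ on $\Omega$. A feasible $x$ is an $\epsilon$-minimum solution if $q(x)-l\le\epsilon(u-l)$. Since $l$ and $u$ are unknown, an algorithm needs a test that it can evaluate. The potential reduction method of [20] computes a lower bound $w\le l$ from an ellipsoid and tests whether $q(x)-w\le\epsilon(q(x^0)-w)$, where $x^0$ is the analytic center. We call a solution *certified* if it passes this test with some feasible point in place of $x^0$. We ask how much accuracy can be certified in polynomial time.

For the box, Nesterov [15] and Ye [21] obtained $\epsilon=4/7$ by semidefinite programming. For a single simplex every fixed $\epsilon$ is attainable [3], see also [16]. For 2-CSP over $k$ labels, Culus and Toulouse [5] proved the ratio $1-\epsilon=(2-\pi/2)/(k-1)^2$. The Grothendieck inequalities with constant $O(k)$ of Dukaric [6] and of Junge and Palazuelos [7] lead to the order $1/k$, through the reduction in Section 2. If all weights are nonnegative and a solution is compared with zero instead of the worst value, the ratio $\Omega(\log k/k)$ is attainable [12], and it is optimal under the Unique Games Conjecture [9].

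The same Grothendieck constant controls Bell inequalities. The largest violation with $k$ outcomes was known to lie between $\Omega(k/\log^2k)$ [4] and $O(k)$ [7], see the survey [19]. A square root of a logarithm appears in work of Palazuelos [18], who bounds by $O(d/\sqrt{\log d})$ the gap of a relaxation restricted to vectors of dimension $d$. Here the dimension is unrestricted.

Put

$$\kappa_k=\frac{\sqrt{\ln k}}{k}.$$

We prove the following, with absolute constants.

1. A certified $\epsilon$-minimum solution with $1-\epsilon=\Omega(\kappa_k)$ can be found in expected polynomial time. The range $u-l$ can be estimated deterministically within a factor $O(1/\kappa_k)$ (Theorem 3.5).
2. For every large fixed $k$, improving either bound by more than a constant factor is NP-hard, even for 2-CSP (Theorem 4.4). No unproved conjecture is used.
3. The Grothendieck constant of the underlying relaxation and the largest bipartite Bell violation with $k$ outcomes are both $\Theta(1/\kappa_k)$ (Theorem 5.1).

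The algorithm rounds a semidefinite solution by exponentials of Gaussian variables. One extra random scalar cancels all nonlinear terms of their correlation exactly. The hardness proof uses a noise operator with an *imaginary* parameter, which is controlled by Beckner's inequality [2].

Several ingredients are borrowed. Tensor powers with opposite signs come from Krivine [13], and bounding a truncation error by the relaxation itself comes from Alon and Naor [1]. The form of the reduction is that of [9], and the game used in Section 5 is from [4, 8, 11].

The results concern the dependence on $k$. The constants are not optimized, and nothing new is claimed for $k=2$. For solutions without a certificate, we only locate the best value of $1-\epsilon$ between the orders $\sqrt{\log k}/k$ and $\log k/k$.

## 2. Semidefinite relaxation and lognormal rounding algorithm

We first reduce QPS to a bilinear problem and then state the algorithm.

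**Definition 1.** Let $\epsilon\in(0,1)$. A triple $(\hat x,\bar x,w)$ is a *certified $\epsilon$-minimum solution* if $\hat x,\bar x\in\Omega$, $w\le l$, and

$$q(\hat x)-w\le\epsilon\,(q(\bar x)-w).\tag{2.1}$$

Subtracting $l-w\ge\epsilon(l-w)$ from (2.1) gives $q(\hat x)-l\le\epsilon(q(\bar x)-l)\le\epsilon(u-l)$. So $\hat x$ is an $\epsilon$-minimum solution.

**Definition 2.** Let $\mathcal B=\{x:\sum_a|x_{ia}|\le1\text{ for all }i\}$. For a real matrix $M=(M_{ia,jb})$ with blocks of size $k$, put

$$OPT(M)=\max_{x,y\in\mathcal B}x^TMy,\qquad SDP(M)=\max\sum_{i,a,j,b}M_{ia,jb}\langle U_{ia},V_{jb}\rangle.$$

The second maximum is over vectors in a real Hilbert space such that, for each $i$, the vectors $U_{i1},\dots,U_{ik}$ are pairwise orthogonal and $\sum_a\|U_{ia}\|^2\le1$, and likewise for the $V_{jb}$.

An extreme point of $\mathcal B$ has one nonzero entry in each block. Hence

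$$\max|M_{ia,jb}|\le OPT(M)\le SDP(M).$$

Both quantities are unchanged when $M$ is replaced by $-M$.

Let $x^0$ be the analytic center of $\Omega$, whose entries are all $1/k$. Let $P$ be the orthogonal projection that subtracts from each block its mean. Then

$$x=x^0+Px\ \text{ for }x\in\Omega,\qquad x^0+Px\in\Omega\ \text{ for }x\in\mathcal B,\ x\ge0.\tag{2.2}$$

For the QPS problem we take $M=PHP$ and $h=Hx^0+c$. Let $z^+$ and $z^-$ maximize and minimize $h^Tx$ on $\Omega$, and put $\gamma=h^T(z^+-z^-)$.

**Proposition 1.** If $S\ge OPT(M)$, then

$$w:=q(x^0)-\gamma-\tfrac12S\le l\le u\le q(x^0)+\gamma+\tfrac12S=:\bar w.\tag{2.3}$$

*Proof.* For $x\in\Omega$, (2.2) gives $q(x)-q(x^0)=h^T(x-x^0)+\frac12x^TMx$. The two terms are at most $\gamma$ and $S/2$ in absolute value. ∎

For $x,y\in\mathcal B$, write $x=x^+-x^-$ and $y=y^+-y^-$ with positive and negative parts. By (2.2), the eight points

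$$z^\pm,\qquad \tfrac12(x^0+z^\pm),\qquad z^{\sigma\sigma'}=x^0+\tfrac12P(x^\sigma+y^{\sigma'})\quad(\sigma,\sigma'\in\{+,-\})\tag{2.4}$$

belong to $\Omega$.

**Proposition 2.** Let $D$ be the difference between the largest and smallest values of $q$ at the points (2.4). Then $\gamma\le5D$ and $x^TMy\le8D$.

*Proof.* Expanding $q$ about $x^0$ gives

$$\gamma=4\Big[q\Big(\frac{x^0+z^+}2\Big)-q\Big(\frac{x^0+z^-}2\Big)\Big]-[q(z^+)-q(z^-)],$$

$$\tfrac14x^TMy=q(z^{++})-q(z^{+-})-q(z^{-+})+q(z^{--}).$$

Both bounds follow. ∎

It remains to round the vectors of the relaxation. If $\Gamma$ is a centered Gaussian variable of variance $\sigma^2$, then $e^{\Gamma-\sigma^2/2}$ is positive and has mean one. Such variables therefore cost no more $\ell_1$ mass on average as $\sigma$ grows. However, their correlation is an exponential function of the covariance. When $M$ has entries of both signs, we need a linear function instead. It is obtained from the identity

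$$\frac12\int_{-\infty}^{\infty}\xi\,e^{-\xi^2/2}\,e^{\sqrt s\,\xi t-st^2/2}\,d\xi=\frac12\int_{-\infty}^{\infty}\xi\,e^{-(\xi-\sqrt s\,t)^2/2}\,d\xi=\sqrt{\frac{\pi s}2}\;t.\tag{2.5}$$

The parameter $s$ will be of order $\ln k$.

Fix the constants

$$k_0=10^{14},\qquad c_0=\kappa_{k_0}/288,\qquad K=\max\{k,k_0\},\qquad s=\frac{\ln K}{500}.$$

The number $K$ is only a scaling parameter. No variables are added.

**Algorithm A:**

(i) Compute $M$, $z^\pm$ and $\gamma$. Find feasible vectors $U_{ia},V_{jb}$ of value at least $SDP(M)/2$. Let $S$ be twice their value, and define $w,\bar w$ by (2.3).

(ii) Run Algorithm B to obtain $x,y\in\mathcal B$. If $x^TMy<c_0\kappa_kS/8$, repeat this step.

(iii) Among the points (2.4), let $\hat x$ have the smallest and $\bar x$ the largest value of $q$. Return $(\hat x,\bar x,w)$.

**Algorithm B:**

Put $e_{ia}=U_{ia}/\|U_{ia}\|$ and $f_{jb}=V_{jb}/\|V_{jb}\|$. Entries that belong to zero vectors are set to zero throughout.

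(i) Draw independently a scalar $\xi$ with density $\frac12|\xi|e^{-\xi^2/2}$, a vector $g$, and a square matrix $G$. All entries of $g$ and $G$ are independent standard Gaussian variables. Put $\sigma^2=\sqrt s\,|\xi|+s/2$.

(ii) Compute

$$\Gamma_{ia}=(\sqrt s\,|\xi|)^{1/2}\,g^Te_{ia}+\sqrt{s/2}\;e_{ia}^TGe_{ia},$$

$$\Gamma'_{jb}=\operatorname{sgn}(\xi)\,(\sqrt s\,|\xi|)^{1/2}\,g^Tf_{jb}-\sqrt{s/2}\;f_{jb}^TGf_{jb}.$$

(iii) Compute

$$X_{ia}=\operatorname{sgn}(\xi)\frac{\|U_{ia}\|}{\sqrt K}e^{\Gamma_{ia}-\sigma^2/2},\qquad Y_{jb}=\frac{\|V_{jb}\|}{\sqrt K}e^{\Gamma'_{jb}-\sigma^2/2}.$$

(iv) With $N_i=\sum_a|X_{ia}|$ and $N'_j=\sum_b|Y_{jb}|$, return

$$x_{ia}=\frac{X_{ia}}{\max\{2,N_i\}},\qquad y_{jb}=\frac{Y_{jb}}{\max\{2,N'_j\}}.$$

## 3. Complexity analysis of the algorithm

In Lemmas 3.1–3.3 and Theorem 3.4, $M$ is any matrix as in Definition 2.

**Lemma 3.1.** Let $X,Y$ be any jointly distributed random vectors such that $E(\sum_a|X_{ia}|)^2\le\alpha^2$ for all $i$ and $E(\sum_b|Y_{jb}|)^2\le\beta^2$ for all $j$. Then

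$$|E\,X^TMY|\le\alpha\beta\,SDP(M).$$

*Proof.* Put $N_i=\sum_a|X_{ia}|$. Given $(X,Y)$, choose in each nonzero block an index $a_i$ with probability $|X_{ia_i}|/N_i$. Let $\tilde X_{ia}=N_i\operatorname{sgn}(X_{ia})$ if $a=a_i$, and $\tilde X_{ia}=0$ otherwise. Define $\tilde Y$ in the same way, using independent choices. Then $E\tilde X_{ia}\tilde Y_{jb}=EX_{ia}Y_{jb}$.

As elements of $L^2$, the variables $\tilde X_{i1},\dots,\tilde X_{ik}$ are pairwise orthogonal, and their squared norms sum to $EN_i^2\le\alpha^2$. So $\tilde X/\alpha$ and $\tilde Y/\beta$ are feasible for $SDP(M)$. The case $\alpha\beta=0$ is trivial. ∎

**Lemma 3.2.** In Algorithm B,

$$E\,X_{ia}Y_{jb}=\lambda\,\langle U_{ia},V_{jb}\rangle,\qquad \lambda=\frac1K\sqrt{\frac{\pi s}2}\ge\frac{\kappa_K}{18}.$$

*Proof.* Put $t=e_{ia}^Tf_{jb}$. Given $\xi$, the variables $\Gamma_{ia}$ and $\Gamma'_{jb}$ are jointly Gaussian and centered. Each has variance $\sigma^2$, and their covariance is $\sqrt s\,\xi t-st^2/2$. Therefore

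$$E[X_{ia}Y_{jb}\mid\xi]=\operatorname{sgn}(\xi)\,\frac{\|U_{ia}\|\,\|V_{jb}\|}K\,e^{\sqrt s\,\xi t-st^2/2}.$$

Integrate over $\xi$ and apply (2.5). The bound on $\lambda$ holds because $\sqrt{\pi/1000}>1/18$. ∎

**Lemma 3.3.** Put $\eta=44K^{-5/4}$. In Algorithm B, $E(N_i-2)_+^2\le\eta^2$ and $E(N'_j-2)_+^2\le\eta^2$ for all $i,j$.

*Proof.* Fix $i$, and put $m_a=\|U_{ia}\|/\sqrt K$ and $\Phi_a=e^{\Gamma_{ia}-\sigma^2/2}$. Then

$$\sum_am_a^2\le1/K,\qquad \sum_am_a\le\sqrt{k/K}\le1.$$

The vectors $e_{ia}$ of one block are orthonormal, and so are the matrices $e_{ia}e_{ia}^T$. Hence, given $\xi$, the $\Phi_a$ are independent. They have mean $1$ and sixth moment $e^{15\sigma^2}$.

Let $Z=\sum_am_a(\Phi_a-1)$. Then $N_i\le1+Z$, so that

$$(N_i-2)_+^2\le(Z-1)_+^2\le Z^6.$$

Let $\varepsilon_a$ be independent random signs. We use symmetrization, then the inequality $E(\sum\varepsilon_ab_a)^6\le15(\sum b_a^2)^3$, and then Jensen's inequality:

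$$E[Z^6\mid\xi]\le64\,E\Big[\Big(\sum_a\varepsilon_am_a\Phi_a\Big)^6\,\Big|\,\xi\Big]\le960\,E\Big[\Big(\sum_am_a^2\Phi_a^2\Big)^3\,\Big|\,\xi\Big]\le960\,K^{-3}e^{15\sigma^2}.$$

Since $15\sqrt s\,|\xi|\le225s+\xi^2/4$,

$$E\,e^{15\sigma^2}\le e^{232.5\,s}\int_0^\infty re^{-r^2/4}\,dr=2e^{232.5\,s}\le2K^{1/2}.$$

Thus $EZ^6\le1920K^{-5/2}\le\eta^2$. The proof for $N'_j$ is the same. ∎

**Theorem 3.4.** Suppose that the input vectors of Algorithm B have value at least $SDP(M)/2$. Then its output lies in $\mathcal B\times\mathcal B$ and satisfies $E\,x^TMy\ge c_0\kappa_k\,SDP(M)$. In particular, for every $M$,

$$SDP(M)\le\frac1{c_0}\,\frac{k}{\sqrt{\ln k}}\;OPT(M).\tag{3.1}$$

*Proof.* Feasibility is clear from step (iv). Write

$$X^TMY-4x^TMy=(X-2x)^TMY+(2x)^TM(Y-2y).$$

Block $i$ of $X-2x$ has $\ell_1$ norm $(N_i-2)_+$, and similarly for $Y-2y$. The blocks of $2x$ have $\ell_1$ norm at most $2$. Also $E(N'_j)^2\le(2+\eta)^2\le9$. By Lemmas 3.1 and 3.3, the expectation of the right side is at most $5\eta\,SDP(M)$. Lemma 3.2 now gives

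$$4E\,x^TMy\ge(\lambda/2-5\eta)\,SDP(M).$$

For $K\ge k_0$ we have $K^{1/4}\sqrt{\ln K}\ge15840$, which implies $5\eta\le\lambda/4$. So

$$E\,x^TMy\ge\frac{\lambda}{16}SDP(M)\ge\frac{\kappa_K}{288}SDP(M).$$

Finally $\kappa_K\ge\kappa_{k_0}\kappa_k$, because $K\in\{k,k_0\}$ and both factors are at most $1$. ∎

**Theorem 3.5.** Put $c_1=c_0/74$. For all $n\ge1$ and $k\ge2$, Algorithm A runs in expected time polynomial in the length of the input. It returns a certified $\epsilon$-minimum solution of QPS with

$$\epsilon=1-c_1\frac{\sqrt{\ln k}}k.$$

Its step (i) is deterministic and gives

$$u-l\le\bar w-w\le\frac{u-l}{c_1\kappa_k}.\tag{3.2}$$

*Proof.* The relaxation has a bounded feasible set with a strictly feasible point, and its value is at least $\max|M_{ia,jb}|$. So step (i) takes polynomial time. We have $SDP(M)\le S\le2SDP(M)$, and Proposition 1 applies.

Always $x^TMy\le SDP(M)$. By Theorem 3.4, the inequality

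$$x^TMy\ge\tfrac12c_0\kappa_k\,SDP(M)\ge\tfrac14c_0\kappa_kS$$

therefore holds with probability at least $c_0\kappa_k/2$. So step (ii) is repeated $O(k)$ times in expectation.

This bound is twice the threshold in step (ii), which leaves room for finite precision. Outside an event of exponentially small probability, all samples in Algorithm B are polynomially bounded. Then $x$ and $y$ can be computed with exponentially small error in polynomial time, and rescaled to lie in $\mathcal B$. The resulting change in $x^TMy$ is an exponentially small multiple of $SDP(M)$.

At termination put $D=q(\bar x)-q(\hat x)$. Proposition 2 gives

$$\bar w-w=2\gamma+S\le10D+\frac{64D}{c_0\kappa_k}\le\frac{D}{c_1\kappa_k}.$$

Since $D\le u-l$, this proves (3.2). Since $q(\bar x)\le\bar w$, it also gives $D\ge c_1\kappa_k(q(\bar x)-w)$, which is (2.1). ∎

**Remark.** The certificate stays valid if $\hat x$ is replaced by any point with a smaller objective value, such as the output of a descent method for KKT points. For a 2-CSP, $q$ is affine in each block, so $\hat x$ can be moved to a vertex one block at a time. This gives the ratio $1-\epsilon=\Omega(\sqrt{\log k}/k)$ for every 2-CSP over $k$ labels.

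## 4. Optimality of the certified accuracy

In this section $k\ge3$ is fixed, and

$$\tau=1/\lceil\sqrt{\ln k}\,\rceil,\qquad p=1+\tau^2.$$

Thus $1/(2\sqrt{\ln k})\le\tau\le1/\sqrt{\ln k}$.

Give $Z_k^R$ the uniform measure, and write $\langle\varphi,\psi\rangle=E\varphi\psi$. Choose a real orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{k-1}$ of the functions on $Z_k$, and expand

$$\varphi(z)=\sum_\alpha\hat\varphi(\alpha)\prod_{r=1}^R\chi_{\alpha_r}(z_r).$$

Let $|\alpha|$ be the number of nonzero entries of $\alpha$. For complex $\theta$, let $T_\theta$ multiply $\hat\varphi(\alpha)$ by $\theta^{|\alpha|}$. The low degree influences of $\varphi$ are

$$I_r^d(\varphi)=\sum_{\alpha_r\ne0,\ |\alpha|\le d}\hat\varphi(\alpha)^2.$$

With independent standard Gaussian variables $g_{r,a}$, define

$$\varphi^G=\sum_\alpha2^{-|\alpha|}\hat\varphi(\alpha)\prod_{r:\,\alpha_r\ne0}g_{r,\alpha_r}.$$

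On Gaussian space, let $\mathcal U_\theta$ multiply the Hermite component of degree $m$ by $\theta^m$.

A *unique game* with $R$ labels is a probability distribution on edges $(v,j,\pi)$. Here $v\in V$ and $j\in J$ are the two ends, and $\pi$ is a permutation of $\{1,\dots,R\}$. A labeling $\ell$ satisfies the edge if $\pi(\ell(j))=\ell(v)$. The value of the game is the largest probability with which a labeling satisfies an edge.

We use three published results.

**(F1)** In every dimension, $|E[\Phi\,\mathcal U_\theta\Psi]|\le\|\Phi\|_p\|\Psi\|_p$ holds for $\theta=\tau\sqrt{-1}$ (Beckner [2]). It also holds for $\theta=\tau^2$ (ordinary hypercontractivity, see [17]).

**(F2)** (Invariance principle [14, Theorem 3.20].) For every $k$ and $\zeta>0$ there are $d$ and $\delta>0$, independent of $R$, with the following property. If $\varphi:Z_k^R\to[0,1]$ satisfies $I_r^d(\varphi)\le\delta$ for all $r$, then $E\operatorname{dist}(\varphi^G,[0,1])^2\le\zeta^2$.

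**(F3)** (Consequence of the 2-to-2 Games Theorem [10].) For every $\delta'>0$ there is $R$ for which it is NP-hard to distinguish unique games with $R$ labels of value at least $1/3$ from those of value at most $\delta'$.

**Lemma 4.1.** There are $d$ and $\delta>0$, depending only on $k$, with the following property. Let $\varphi,\psi:Z_k^R\to[0,1]$ have mean $1/k$, and let all their influences $I_r^d$ be at most $\delta$. Then for $\theta\in\{\tau\sqrt{-1},\tau^2\}$,

$$|\langle\varphi,T_{\theta/4}\psi\rangle|\le\frac{e^2+1}{k^2}.$$

*Proof.* The monomials in $\varphi^G$ are orthonormal, and the one indexed by $\alpha$ has Hermite degree $|\alpha|$. Hence

$$\langle\varphi,T_{\theta/4}\psi\rangle=E[\varphi^G\,\mathcal U_\theta\psi^G].$$

Take $d,\delta$ from (F2). Let $\Phi,\Psi$ be the truncations of $\varphi^G,\psi^G$ to $[0,1]$. They are within $\zeta$ of $\varphi^G,\psi^G$ in $L^2$. All four functions have $L^2$ norm at most $1$, and $\mathcal U_\theta$ is a contraction of $L^2$. Moreover $\|\Phi\|_p^p\le E\Phi\le1/k+\zeta$, and likewise for $\Psi$. By (F1),

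$$|\langle\varphi,T_{\theta/4}\psi\rangle|\le(1/k+\zeta)^{2/p}+2\zeta.$$

Since $k^{-2/p}=k^{-2}k^{2\tau^2/p}\le e^2k^{-2}$, a sufficiently small $\zeta$ proves the lemma. ∎

The test operator is

$$A=\operatorname{Im}T_{\tau\sqrt{-1}/4}.$$

It is real and symmetric, has rational entries, and has norm at most $1$. Its eigenvalue is $0$ in even degrees and $(-1)^{(m-1)/2}(\tau/4)^m$ in odd degree $m$.

Given a unique game, introduce variables $x_j(z)\ge0$ for $j\in J$ and $z\in Z_k^R$, subject to

$$\sum_{a\in Z_k}x_j(z+a\mathbf 1)=1.\tag{4.1}$$

The cosets of $Z_k\mathbf 1$ partition $Z_k^R$ into sets of size $k$. So (4.1) defines a product $\Omega'$ of simplices with $k$ vertices each. Every $x_j$ has values in $[0,1]$ and mean $1/k$.

For $x,y\in\Omega'$, write $(z\circ\pi)_r=z_{\pi(r)}$ and define

$$\varphi_v(z)=E_{(j,\pi)\mid v}\,x_j(z\circ\pi),\qquad \psi_v(z)=E_{(j,\pi)\mid v}\,y_j(z\circ\pi),$$

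$$F(x,y)=k\,E_v\langle\varphi_v,A\psi_v\rangle.\tag{4.2}$$

The form $F$ is bilinear, and it vanishes at the analytic center.

Let $D_r(z)$ be the indicator of $z_r=0$. It satisfies (4.1), and $D_r(z\circ\pi)=D_{\pi(r)}(z)$. It has components only in degrees $0$ and $1$, so

$$k\langle D_r,AD_{r'}\rangle=\begin{cases}\frac\tau4\big(1-\frac1k\big)\ge\frac\tau6,&r=r',\\[2pt]0,&r\ne r'.\end{cases}\tag{4.3}$$

**Lemma 4.2.** If the game has value at least $1/3$, then $\max F\ge\tau/54$.

*Proof.* Take an optimal labeling $\ell$, and put $x_j=y_j=D_{\ell(j)}$. Let $\beta_v$ be the conditional probability that an edge at $v$ is satisfied. Two independent edges at $v$ induce the same label at $v$ with probability at least $\beta_v^2$. By (4.3), $F(x,y)\ge\frac\tau6E\beta_v^2\ge\tau/54$. ∎

**Lemma 4.3.** There is $\delta_k>0$, independent of $R$, such that $|F|\le10/k$ on $\Omega'\times\Omega'$ whenever the game has value at most $\delta_k$.

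*Proof.* Take $d,\delta$ from Lemma 4.1, and put $\delta_k=\delta^2/(8dk)$. Let $\beta$ be the probability that $I_r^d(\varphi_v)>\delta$ for some $r$. Label each such $v$ by such an $r$.

By convexity, $E_{(j,\pi)\mid v}\,I^d_{\pi^{-1}(r)}(x_j)>\delta$. Influences are at most $1$. Hence $I^d_{\pi^{-1}(r)}(x_j)\ge\delta/2$ with conditional probability at least $\delta/2$.

The influences $I^d_r(x_j)$ sum to at most $d$, so at most $2d/\delta$ of them reach $\delta/2$. Label $j$ by one of these coordinates at random, if there is one. An edge is then satisfied with probability at least $\beta\delta^2/(4d)$. It follows that $\beta\le1/(2k)$. The same argument applies to $\psi_v$.

So, outside a set of vertices $v$ of probability at most $1/k$, Lemma 4.1 gives $|\langle\varphi_v,A\psi_v\rangle|\le(e^2+1)/k^2$. For every $v$ we have $|\langle\varphi_v,A\psi_v\rangle|\le\|\varphi_v\|_2\|\psi_v\|_2\le1/k$. Therefore $|F|\le(e^2+2)/k\le10/k$. ∎

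**Theorem 4.4.** Fix $k\ge3$. The following tasks are NP-hard, even for QPS instances with no quadratic terms inside a block:

(a) finding a certified $\epsilon$-minimum solution, for any fixed $\epsilon\in(0,1)$ with $1-\epsilon>3240\,\kappa_k$;

(b) finding a number between $u-l$ and $\Lambda(u-l)$, for any fixed $\Lambda$ with $1\le\Lambda<1/(2160\,\kappa_k)$.

A randomized polynomial time algorithm for either task would imply $NP\subseteq BPP$.

*Proof.* Apply (F3) with $\delta'=\delta_k$, and take $q=-F$ on $\Omega'\times\Omega'$. Since $k$ and $R$ are constants, this instance is constructed in polynomial time. If the game has value at least $1/3$, then $l\le-\tau/54$ and $u\ge0$. If it has value at most $\delta_k$, then $|q|\le10/k$.

(a) In the first case, $-w\ge\tau/54$. In the second case, (2.1) gives

$$(1-\epsilon)(q(\bar x)-w)\le q(\bar x)-q(\hat x)\le20/k,$$

so $-w\le30/(k(1-\epsilon))$. Since $1/(k\tau)\le2\kappa_k$, the hypothesis on $\epsilon$ makes this smaller than $\tau/54$. Thus $w$ distinguishes the two cases.

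(b) The range is at least $\tau/54$ in the first case and at most $20/k$ in the second. The ratio of these numbers is $k\tau/1080\ge1/(2160\kappa_k)$. ∎

**Remark.** Part (a) uses the certificate. When the game has a good labeling, $u$ may lie far above the value at the center, and then the center is a good solution although this is hard to verify.

Without a certificate, the following weaker bound holds. Replace $A$ by $T_{\tau^2/4}$, which gives the test of [9]. Then $F\ge0$, Lemma 4.3 holds with the same proof, and Lemma 4.2 holds with $\tau^2$ in place of $\tau$. An $\epsilon$-minimum solution of $-F$ has $F\ge(1-\epsilon)\max F$. So finding one is NP-hard when $1-\epsilon>2160\ln k/k$. We have not closed the gap between this bound and Theorem 3.5.

## 5. The gap of the relaxation and Bell inequalities

This section shows that (3.1) has the right order. Put

$$K_k=\sup_{M\ne0}\frac{SDP(M)}{OPT(M)}.$$

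A matrix $M=(M_{ia,jb})$ can also be read as a bipartite Bell functional with inputs $i,j$ and outcomes $a,b\in\{1,\dots,k\}$. Its classical and quantum values are

$$\omega(M)=\max_{x,y\in\Omega}|x^TMy|,\qquad \omega^*(M)=\sup_Q|\langle M,Q\rangle|.$$

Here $\langle M,Q\rangle$ is the entrywise inner product, and

$$Q_{ia,jb}=\langle\phi,(E_{ia}\otimes E'_{jb})\phi\rangle,$$

where $\phi$ is a unit vector and $(E_{ia})_a$, $(E'_{jb})_b$ are quantum measurements. By dilation the measurements may be taken projective. Let $LV_k$ be the supremum of $\omega^*(M)/\omega(M)$ over all $M$ with $\omega(M)>0$. The number of inputs and the dimension are unrestricted.

**Theorem 5.1.** There are absolute constants $c_2,c_3>0$ such that, for all $k\ge2$, both $K_k$ and $LV_k$ lie between

$$c_2\frac{k}{\sqrt{\ln k}}\qquad\text{and}\qquad c_3\frac{k}{\sqrt{\ln k}}.$$

*Proof.* We first show that

$$LV_k\le1+8K_k.\tag{5.1}$$

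Put $M'=PMP$. For $x\in\mathcal B$, the vector $Px=(x^0+Px^+)-(x^0+Px^-)$ is a difference of two points of $\Omega$. Hence $OPT(M')\le4\omega(M)$.

Let $Q$ be as above, with marginals $x,y\in\Omega$. The vectors $(E_{ia}\otimes I)\phi$ and $(I\otimes E'_{jb})\phi$, with the real part of the inner product, are feasible for the relaxation. So $|\langle M',Q\rangle|\le SDP(M')$.

The entries of $Q-xy^T$ sum to zero over $a$ and over $b$. Thus $Q-xy^T=P(Q-xy^T)P$, and

$$|\langle M,Q\rangle|=\big|x^TMy+\langle M',Q\rangle-x^TM'y\big|\le\omega(M)+2SDP(M')\le(1+8K_k)\,\omega(M).$$

This is (5.1). Together with (3.1), it gives both upper bounds. Since $K_k\ge1$, it also gives $K_k\ge LV_k/9$. It remains to bound $LV_k$ from below. As $LV_2\ge1$, we may assume $k\ge3$.

We apply the construction of Section 4 to the Khot–Vishnoi game [11], with the quantum strategy of [4, 8]. Let $R$ be a power of $2$. The rows of the Walsh–Hadamard matrix of order $R$ form a subgroup of $\{\pm1\}^R$ under entrywise multiplication. The vertices on each side are the cosets of this subgroup, and the labels of a coset are its $R$ elements.

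To draw an edge, choose a uniform coset $v$ and a vector $\nu$ of independent signs with mean $1/2$. Put $j=v\nu$ and $\pi(t)=t\nu$.

A labeling selects two sets $S_1,S_2\subset\{\pm1\}^R$ of density $1/R$. With $t$ uniform, hypercontractivity on the cube [17] bounds its success probability by

$$R\Pr[t\in S_1,\ t\nu\in S_2]\le R\,\|1_{S_1}\|_{3/2}\|1_{S_2}\|_{3/2}=R^{-1/3}.$$

Choose $R$ with $R^{-1/3}\le\delta_k$, and let $M$ be the matrix of the form (4.2). By Lemma 4.3, $\omega(M)\le10/k$.

Now we give a quantum strategy. The elements of a coset, divided by $\sqrt R$, form an orthonormal basis. The two parties share the maximally entangled state of local dimension $R$. An input is a block of $\Omega'$, that is, a vertex $j$ and a coset of $Z_k\mathbf 1$ in $Z_k^R$. A party measures in the basis of $j$ and obtains a label $r$. It outputs the unique $z$ in the given coset of $Z_k\mathbf 1$ with $z_r=0$. In other words, it answers according to $D_r$.

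By (4.2), (4.3) and linearity,

$$\langle M,Q\rangle\ge\frac\tau6\,\Pr[\pi(r)=\pi'(r')],$$

where $(j,\pi)$ and $(j',\pi')$ are independent edges at a random $v$, and $r,r'$ are the measured labels.

Write $j=v\nu$ and $j'=v\nu'$. For $t,t'\in v$, the labels $t\nu$ and $t'\nu'$ occur with probability $((t\nu)^T(t'\nu'))^2/R^3$. Summing over $t=t'$ gives

$$\Pr[\pi(r)=\pi'(r')]=E\Big(\frac{\nu^T\nu'}R\Big)^2\ge\Big(E\,\frac{\nu^T\nu'}R\Big)^2=\frac1{16}.$$

Hence $\omega^*(M)\ge\tau/96$. Also $\omega(M)>0$, since $F$ is positive when all $x_j$ and $y_j$ are given by one labeling, by (4.3). Therefore

$$LV_k\ge\frac{k\tau}{960}\ge\frac{k}{1920\sqrt{\ln k}}.$$

This completes the proof. ∎
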